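# Topology of robust memory manifolds in networks of independently perturbed neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural circuits are thought to hold continuous variables on manifolds of fixed-points, such as segments, rings and tori. Can and Krishnamurthy showed that freezing part of a network produces memory manifolds without fine-tuning. We ask whether freezing is necessary and which shapes it allows. We answer both questions for finite deterministic networks with tame (o-minimal, possibly discontinuous) nonlinearities in which the inputs of each neuron can be perturbed independently. For almost all parameters, the local dimension of the memory manifold equals the number of frozen neurons, and its part of dimension at most $k$ has a locally one-to-one continuous map to $\mathbb R^k$. In this class, exact ring and torus attractors therefore always require fine-tuning. Conversely, every compact metric space with such a map can be stored with $k$ frozen neurons by a gated tanh network, for an open set of weights. An angle requires two frozen neurons, and twelve neurons in total suffice for a robust annular attractor. For smooth gates, the same obstruction gives a sharp lower bound on the worst-case drift caused by mistuning.

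**Teaser.** When neurons are perturbed independently, exact continuous memory requires frozen neurons, and the topology of the stored variable decides how many.

## I. Introduction

Animals remember analogue quantities for much longer than their neurons take to respond. The standard explanation is a continuum of stable fixed-points shaped like the remembered variable: a segment for eye position [1], a ring for heading [2], a torus for the phase of a grid-cell module [3]. The standard objection is that an arbitrarily small change of parameters usually destroys the continuum [1,4].

Most responses to this fine-tuning problem give something up. Bistable units make the memory robust but discrete [5,6]. Derivative feedback slows the drift without removing it [7]. Small threshold-linear networks have exact ring attractors, but only at tuned couplings [8]. A normally hyperbolic continuous attractor survives perturbation as a slow manifold, along which the stored value generally drifts [9].

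Can and Krishnamurthy found an exception, which they called *frozen stabilisation* [10]. State-dependent gates halt some neurons, and the others settle under the constant input these supply. The result is an exact continuum of fixed-points over a range of parameters. They suggested it as a route to high-resolution attractors in small circuits such as the fly compass, and left open which systems can implement it. Later numerical work obtained approximate attractors shaped like squares, rectangles and discs by training [11]. Two questions remain. Is there any other way to obtain an exact memory manifold without tuning? Can freezing produce the rings and tori that motivated it?

We answer these questions for finite networks with tame nonlinearities in which every neuron has its own perturbable inputs. In this class freezing is necessary, and it cannot produce a ring or a torus as an attractor. The obstruction is a single topological condition. We say that a space *immerses* in $\mathbb R^k$ if it has a continuous, locally one-to-one map to $\mathbb R^k$. Our main result is:

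> *In this class of networks, a compact variable can be stored without fine-tuning, with at most $k$ neurons frozen at a time, if and only if it immerses in $\mathbb R^k$.*

We begin with what the network of [10] can do, and then show that no network in the class can do more.

## II. Memory manifolds of prescribed shape in a simple gated network

Consider the gated recurrent network (gRNN) of [10],

$$\dot h=\sigma(Wh)\odot[-h+J\phi(h)],\qquad h\in\mathbb R^N,\quad \phi(x)=\tanh(gx). \tag{1}$$

We use either the *binary* gate, which is $0$ for $z<0$, $1$ for $z>0$, and may take any value in $[0,1]$ at $z=0$, or the *rectified* gate $\sigma(z)=\max(z,0)$.

A useful memory must tolerate small displacements of the state. We call a fixed-point a **memory state** if it has a neighbourhood in which every fixed-point is Lyapunov stable and from which every solution converges to a fixed-point. This is a local form of semistability [12]. It includes the points of any normally hyperbolic continuous attractor and the interiors of the stable sheets of [10]. The set $\mathcal M$ of memory states is the **memory manifold**. It is open in the set of fixed-points, and its dimension may vary from place to place.

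**Theorem 1 (realisation).** *Let $P$ be a compact smooth $k$-manifold with boundary that has a smooth immersion in $\mathbb R^k$, $k\ge1$. Fix $g>0$ and either gate. For some $N$ there is a non-empty open set of pairs $(J,W)$, for each of which (1) has an open forward-invariant region $\mathcal U$ with the following properties.*

*(a) The fixed-points in $\mathcal U$ form a set $A$ homeomorphic to $P$. The same $k$ neurons have $(Wh)_i\le0$ throughout $A$, and all other gates are open.*

*(b) Every solution starting in $\mathcal U$ converges to a point of $A$.*

*(c) Every non-boundary point of $A$ is a memory state, with $k$ zero Jacobian eigenvalues and $N-k$ eigenvalues of negative real part. With rectified gates the boundary points are memory states too, so $A$ is asymptotically stable.*

*For the annulus one can take $N=12$.*

The proof is in Appendix A. The $k$ frozen neurons hold the image of a point of $P$ under the immersion. Where the immersion overlaps itself, the active neurons are multistable and remember the branch. They also compute the gates. When the state leaves $P$, a gate opens only for a neuron whose motion can push it back.

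The weights are designed, but they satisfy no exact relation. Every entry of $J$ and $W$, including the zeros, can be varied independently by a small amount, and the memory still lasts forever.

## III. Freezing as a necessary principle

### A. A general class of networks

Now let each neuron respond to several inputs in an arbitrary way:

$$\dot h_i=f_i(u_i),\qquad u_i=U_i(h)+L_i(h)\,\theta_i\in\mathbb R^{p_i}. \tag{2}$$

The state lies in an open set $\Omega\subset\mathbb R^N$, and the parameters are $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^q$. We make two assumptions.

**(H1) Independent perturbations.** The maps $U_i$ and matrices $L_i$ are continuous in $h$, and each $L_i(h)$ is onto $\mathbb R^{p_i}$. It is enough that each input has its own bias.

**(H2) Tameness.** Each $f_i$ is locally bounded, and $\Omega,f_i,U_i,L_i$ are *tame*, meaning definable in one o-minimal expansion of the real field [13]. Any finite formula built from arithmetic, exponentials, logarithms, maxima and step functions is tame [14].

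For the gRNN, take $f_i(z,v)=\sigma(z)v$ and let $\theta_i$ consist of the $i$th rows of $W$ and $J$. Then (H1) holds away from $h=0$, and everywhere if biases are added. The class also contains ordinary rate networks, threshold-linear networks and the notched gates of [10]. If only the biases are perturbed, the connectivity may be as symmetric as one likes.

Discontinuities are treated in the manner of Filippov [15], neuron by neuron. Let $\bar f_i(u)$ be the closed interval between the lower and upper limits of $f_i$ at $u$, taken along continuity points of $f_i$. Solutions are absolutely continuous and satisfy $\dot h_i\in\bar f_i(u_i)$ almost everywhere. Stability refers to all solutions. Put

$$Z_i=\{u:0\in\bar f_i(u)\},\qquad O_i=\operatorname{int}Z_i .$$

The set $Z_i$ is closed, and $h$ is a fixed-point when $u_i\in Z_i$ for every $i$. On $O_i$ the function $f_i$ vanishes at each continuity point, so $\bar f_i=\{0\}$ there.

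We call neuron $i$ **strictly frozen** if $u_i\in O_i$, and **frozen** if $u_i\in\overline{O_i}$. In the gRNN these mean $(Wh)_i<0$ and $(Wh)_i\le0$. Let $F(h)$ be the set of frozen neurons, and let

$$\mathcal M_k=\{h\in\mathcal M:|F(h)|\le k\}.$$

### B. Structure of the memory manifold

**Theorem 2 (necessity).** *Assume (H1) and (H2). For all $\theta$ outside a closed set of measure zero:*

*(a) At every memory state $h$, the local dimension of $\mathcal M$ is $|F(h)|$. Projection on the coordinates in $F(h)$ is one-to-one on a neighbourhood of $h$ in $\mathcal M$.*

*(b) For each $k\ge1$, the set $\mathcal M_k$ immerses in $\mathbb R^k$.*

*(c) No asymptotically stable set of fixed-points is a closed manifold (compact, without boundary) of positive dimension.*

The proof is in Appendix B. In [10] the dimension was computed for gated networks, away from gate boundaries and at non-degenerate fixed-points. Part (a) assumes no gates, and it holds at boundaries and degenerate points as well. It shows that, within the class, every robust continuous memory is an instance of frozen stabilisation.

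Part (b) is the global consequence. Different neurons may be frozen in different regions, so one might hope to build a ring by passing the memory from one neuron to the next. However, the local frozen coordinates can always be merged into one map to $\mathbb R^k$, and a circle does not immerse in a line. Part (c) shows that rings and tori remain impossible if stability is required only of the set as a whole.

## IV. Topology of robust memories

### A. The classification

We say that a property is **robust** if, in some network satisfying (H1) and (H2), it holds for a set of parameters that is not Lebesgue-null. A space $X$ is **stored with $k$ frozen neurons** if $\mathcal M_k$ contains a homeomorphic copy of $X$. The total number of neurons is unrestricted.

**Theorem 3 (classification).** *Let $k\ge1$.*

*(a) A compact metric space can be robustly stored with $k$ frozen neurons if and only if it immerses in $\mathbb R^k$. If it does, the binary gRNN stores it for an open set of weights.*

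*(b) Let $P$ be a compact connected $k$-manifold. If $P$ is robustly homeomorphic to a connected component of $\mathcal M$, then $\partial P\neq\emptyset$ and the interior of $P$ has a parallelisable smooth structure. Conversely, every smooth parallelisable $P$ with $\partial P\ne\emptyset$ occurs in this way. For $k\le3$, the manifolds that occur are exactly the orientable ones with non-empty boundary.*

The proof is in Appendix C. Segments, discs, annuli and tori with a disc removed are thus possible components. Rings, spheres, tori and Möbius strips are not.

### B. The cost of a variable

By Theorem 3(a), the least number of frozen neurons is a topological invariant of the variable.

| Stored variable | Least number of frozen neurons |
|---|---|
| Bounded scalar | 1 |
| Angle | 2 |
| Any closed surface (sphere, torus, Klein bottle, …) | 3 |
| Orientation in space, $SO(3)$ | 4 |
| $d$-sphere or $d$-torus | $d+1$ |
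| Closed smooth $d$-manifold, worst case, $d\ge2$ | $2d-n_1(d)$ |

Here $n_1(d)$ is the number of ones in the binary expansion of $d$. The last row uses Cohen's immersion theorem [16].

If a closed manifold $X$ is smoothly immersed in $\mathbb R^k$, we can apply Theorem 1 to its normal disc bundle. The attractor is then a thickened copy of $X$ with the same homotopy type.

## V. Drift with smooth gates

Real gates do not close exactly, and real memories need only be slow. We therefore ask how far smooth gating can reduce the drift caused by mistuning.

Consider $\dot h_i=f_i(U_i(h)+b_i)$ with $f_i$ and $U_i$ of class $C^1$. Neither tameness nor generic parameters are needed here. The Jacobian factorises as

$$\mathcal D=\Gamma K,\qquad \Gamma=\partial\dot h/\partial b,\qquad K=DU(h).$$

Write its singular values as $s_1\le\dots\le s_N$.

Let the variable be encoded on a smooth submanifold $X$ of the state space. Let the readout $R$ be any $C^1$ map to $\mathbb R^N$, defined near $X$, that is the identity on $X$. To first order, a bias error $\delta b$ changes the velocity of the readout by $DR\,\Gamma\,\delta b$. The *drift susceptibility* is the operator norm $\chi(h)=\|DR\,\Gamma\|$.

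**Theorem 4 (drift bound).** *If $X$ does not immerse in $\mathbb R^k$, then at some $h\in X$,*

$$\chi(h)\,\|K(h)\|\ \ge\ s_{k+1}(h). \tag{3}$$

The proof is in Appendix D. For a ring, (3) holds with $s_2$, which measures the weakest restoring force once one slow direction is discounted. For a two-dimensional torus it holds with $s_3$.

In the gRNN with biases and sigmoidal gates of steepness $\alpha$, we have $\|K\|\le1+g\|J\|+\|W\|$ for every $\alpha$. With bounded weights, steep gates can therefore suppress this drift along a whole ring only by making a second direction soft somewhere on it.

The constant in (3) is sharp. The ungated planar system $\dot h=\frac12(1-|h|^2)h+b$, at $b=0$ and with $R=h/|h|$, has $\chi=\|K\|=s_2=1$ on the unit circle.

A segment obeys no such bound. One neuron behind a nearly closed sigmoidal gate, together with one leaky neuron, gives $\chi=O(\alpha e^{-\alpha})$ with $\|K\|=s_2=1$.

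## VI. Discussion

Within our class, frozen stabilisation is the only source of exact continuous memory without tuning, and immersion is the only limit on what it can store. This qualifies the proposal of [10] for the fly compass. A small circuit can hold an angle exactly and robustly, but at some headings it must hold a second analogue variable as well. Bump amplitude is a natural candidate, and has been proposed as a code for certainty in tuned bump models [17]. In our setting, the existence of a second variable follows from robustness alone.

Assumption (H1) cannot be dropped. The system $\dot h=(1+b-|h|^2)h$ has an attracting circle for every $b>-1$, because both neurons use exactly the same signal. Exactly shared inputs and built-in conservation laws lie outside our results. So do the general frozen modes of [10] and its self-stabilised network, whose inputs depend discontinuously on the gates of other neurons.

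There are further limits. Theorem 1 gives a positive tolerance but does not estimate it, and the tolerance of our construction may be small. Attraction is proved only from a neighbourhood, and we do not treat noise. The bound (3) concerns the worst point of $X$. It involves singular values, which can be much smaller than relaxation rates in strongly non-normal networks. It would be valuable to know the largest tolerance attainable with a given number of neurons.

## VII. Materials and methods

The proofs use the following published results.

**(T1) Tame sets** [13, Chs. 3, 4, 8]. Sets defined from tame sets by first-order formulas are tame. Tame sets can be triangulated, and tame functions on $\mathbb R^n$ are continuous on a dense open set. A non-empty tame subset of $\mathbb R^n$ is finite exactly when its dimension is $0$, and has interior exactly when its dimension is $n$. Closure preserves dimension, and projection does not increase it. Under a coordinate projection, the points whose fibre has dimension $j$ form a tame set $B_j$, and the part lying over $B_j$ has dimension $j+\dim B_j$.

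**(T2) Hardt triviality** [13, Ch. 9]. Let $D\subset\mathbb R^N\times\mathbb R^q$ be tame, with fibres $D_\theta$. Every $\theta$ outside a closed tame set of dimension less than $q$ has an open neighbourhood $B$ with this property: some homeomorphism of $\mathbb R^N\times B$, preserving the second coordinate, carries the part of $D$ over $B$ onto $D_\theta\times B$ and is the identity over $\theta$. In particular, for such $\theta$,

$$(h,\theta)\in\overline D\ \Longrightarrow\ h\in\overline{D_\theta}. \tag{4}$$

**(T3) Differential inclusions** [15, Ch. 2; 18, Ch. 2]. An upper semicontinuous inclusion with non-empty compact convex values has local solutions. Suppose all solutions from a compact connected set remain in a compact subset of the domain. Then they exist for all positive times and form a compact family under locally uniform convergence. The set they reach at any given time is connected.

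**(T4) Approximation** [19]. Finite linear combinations of functions $\tanh(m\cdot x+b)$ approximate any smooth function in $C^1$ on compact sets.

**(T5) Immersions.** A connected parallelisable smooth $k$-manifold that is not closed has a smooth immersion in $\mathbb R^k$ [20]. Every closed smooth $d$-manifold, $d\ge2$, has a smooth immersion in $\mathbb R^{2d-n_1(d)}$ [16]. Manifolds of dimension at most three are smoothable, and the orientable three-dimensional ones are parallelisable.

---

# Supplementary Materials

## Appendix A: Construction of the memory manifolds

### 1. A confinement lemma

Let $\tilde Q$ be a smooth $k$-manifold without boundary, with a smooth immersion $\iota:\tilde Q\to\mathbb R^k$. We use $x=\iota(p)$ as local coordinates and write $\partial_i=\partial/\partial x_i$. Let $\rho:\tilde Q\to\mathbb R$ be smooth, with $Q=\{\rho\le2\}$ compact. Consider

$$\dot x_i=\sigma(\zeta_i(x,w))\,\epsilon\,\eta_i(x,w),\qquad \dot w=H(x,w), \tag{A1}$$

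with $\zeta,\eta,H$ smooth near the states in question. Let $w^0$ be a smooth map, defined near $Q$, such that $p\mapsto(\iota(p),w^0(p))$ is one-to-one on $Q$. Write $z_i(p)=\zeta_i(\iota(p),w^0(p))$. We use three conditions along this copy of $Q$:

1. $H=0$, and all eigenvalues of $D_wH$ have negative real part.
2. $\eta_i\,\partial_i\rho<0$ wherever $z_i\ge0$.
3. $\eta_i\,\partial_iz_j<0$ wherever $z_i=z_j=\max_lz_l=0$.

By compactness, conditions 2 and 3 survive $C^1$-small perturbations with uniform margins.

**Lemma A.** *Assume conditions 1–3. For all small $\epsilon>0$ and all $(\tilde\zeta,\tilde\eta,\tilde H)$ sufficiently $C^1$-close to $(\zeta,\eta,H)$, there is a map $\tilde w$ with $\tilde H(\iota(p),\tilde w(p))=0$. It tends to $w^0$ in $C^1$ as the perturbation vanishes. Put $\hat z_i(p)=\tilde\zeta_i(\iota(p),\tilde w(p))$. The perturbed system has an open forward-invariant region $\mathcal U$ whose fixed-points are*

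$$A=\{(\iota(p),\tilde w(p)):\ \rho(p)<2,\ \max_i\hat z_i(p)\le0\}.$$

*Every solution in $\mathcal U$ converges to a point of $A$. Points with $\max_i\hat z_i<0$ are memory states. With the rectified gate, all points of $A$ are memory states.*

*Proof.* Below, $c$ and $C$ are positive constants independent of $\epsilon$ and of the perturbation.

*The tube.* The map $(p,v)\mapsto(\iota(p),w^0(p)+v)$ is a local diffeomorphism that is one-to-one on $Q\times\{0\}$. It therefore gives coordinates near that set. Let $S(p)$ be the positive definite solution of $S\,D_wH+(D_wH)^TS=-2I$ at $v=0$, and put $|v|_S^2=v^TSv$.

Choose $r>0$ so that, for all small perturbations, the following hold on the tube $\{p\in Q,\ |v|_S\le r\}$:

$$S\,D_w\tilde H+(D_w\tilde H)^TS\le-I,\qquad \tilde\eta_i\,\partial_i\rho\le-c\ \text{ wherever }\tilde\zeta_i\ge0. \tag{A2}$$

The implicit function theorem gives $\tilde w$, and we may assume $|\tilde w-w^0|_S<r/4$. Integrating the first inequality along a segment in a fibre gives

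$$2(w-\tilde w)^TS\tilde H\le-|w-\tilde w|^2. \tag{A3}$$

In particular $\tilde w(p)$ is the only zero of $\tilde H$ in its fibre. Set $\nu=|w-\tilde w(p)|_S$ and $\mathcal U=\{\rho<2,\ \nu<r/2\}$. An open gate forces $\dot x_i\neq0$ by (A2), so the fixed-points in $\mathcal U$ are exactly $A$.

*Convergence.* Along a solution, let $\Sigma$ be the sum of the $k$ gate values. It is bounded on the tube. From (A2) and (A3), almost everywhere,

$$|\dot x|\le C\epsilon\Sigma,\qquad \dot\rho\le-c\,\epsilon\Sigma,\qquad \dot\nu\le-c\nu+C\epsilon\Sigma . \tag{A4}$$

For small $\epsilon$, the region $\mathcal U$ is therefore forward-invariant. Since $\rho$ is bounded below, $\int_0^\infty\Sigma\,dt<\infty$. Hence $p(t)$ has finite length and converges to some $p_\infty$, and $\nu\to0$. If $\hat z_i(p_\infty)>0$ for some $i$, then $\Sigma$ is eventually bounded away from zero, which is impossible. The limit thus lies in $A$.

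*Interior points.* Near a point of $A$ with $\max_i\hat z_i<0$ we have $\Sigma=0$. There $p$ is constant and $\nu$ decreases, so the point is a memory state. The Jacobian is block triangular, with diagonal blocks $0$ and $D_w\tilde H$. The latter is stable by (A2).

*Boundary points, rectified gate.* Let $p^*$ satisfy $\max_i\hat z_i(p^*)=0$, and let $I=\{i:\hat z_i(p^*)=0\}$. Near the corresponding state only gates in $I$ can open, and condition 3 gives $\tilde\eta_i\,\partial_i\hat z_j\le-c$ for $i,j\in I$.

Put $m=\max(0,\max_j\hat z_j(p))$. Where $m>0$, we have $\dot m\le-c\epsilon\Sigma$ almost everywhere. Where $m=0$, we have $\Sigma\le C\nu$, and $\dot m=0$ almost everywhere. Define

$$\mathcal L=\frac{C+1}{c}\,m+\nu .$$

In both cases (A4) gives $\dot{\mathcal L}\le-\epsilon\Sigma$, provided $(C+1)\epsilon\le c/C$. While the solution stays in this neighbourhood, $\nu\le\mathcal L(0)$ and $\int|\dot x|\,dt\le C\mathcal L(0)$. Since $\mathcal L$ is continuous and vanishes at the fixed-point, that point is Lyapunov stable. ∎

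### 2. Choosing the gates

Let $P$ be as in Theorem 1. Attach a thin open collar to obtain $\tilde Q$, and extend the immersion. Let $\rho$ be the coordinate of a two-sided collar of $\partial P$, negative inside $P$.

The open sets $\{\partial_i\rho\ne0\}$ cover $\partial P$. Choose smooth functions $\beta_i:\partial P\to[0,1]$ supported in them, with $\max_i\beta_i=1$ everywhere. Shrink the collar and rescale $\rho$ so that $\partial_i\rho\ne0$ on $\operatorname{supp}\beta_i\times[-2,2]$. Extend $\rho$ smoothly to the rest of $P$ with values below $-2$.

Choose a smooth function $\omega$ with $\omega=0$ on $(-\infty,-1]$, $\omega'>0$ on $(-1,\infty)$ and $\omega(0)=1$. Our targets are

$$z_i=\beta_i\,\omega(\rho)-1,\qquad \eta_i=-\partial_i\rho, \tag{A5}$$

with $z_i=-1$ off the collar.

Condition 2 holds because $z_i\ge0$ forces $\beta_i>0$. At a point considered in condition 3, we have $\rho=0$ and $\beta_i=\beta_j=1$. These are maximal values, so $d\beta_j=0$ there. Hence $\eta_i\partial_iz_j=-\omega'(0)(\partial_i\rho)^2<0$.

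Now let $\hat z$ be $C^1$-close to $z$ on $Q$. Then $\max_i\hat z_i$ is negative for $\rho\le-1/2$ and positive for $\rho\ge1$. Also $\partial\hat z_i/\partial\rho>0$ along collar lines wherever $\hat z_i\ge-1/4$. The maximum therefore has exactly one zero on each collar line, at a height depending continuously on the line. So $\{\max_i\hat z_i\le0\}$ is homeomorphic to $P$, with boundary $\{\max_i\hat z_i=0\}$.

### 3. Implementation in the gRNN

Rescaling $h$, $J$ and $W$ reduces (1) to the case $g=1$.

Let $e:\tilde Q\to\mathbb R^m$ be a smooth embedding whose first $2k$ components are the functions (A5). Near the image of $Q$, each pair $(x,y)$ is uniquely of the form $(\iota(p),e(p)+v)$ with $v$ small. The map $(x,y)\mapsto-v$ is smooth, and its derivative in $y$ is $-I$. By (T4), approximate it in $C^1$ by

$$\Psi(x,y)=B\tanh(M_1x+M_2y+b).$$

The implicit function theorem gives a map $e'$, $C^1$-close to $e$, with $\Psi(\iota(p),e'(p))=0$.

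Add hidden neurons $a$ and one bias neuron $h_0$, and put $\tau=\tanh h_0/\tanh1$. Adapting the construction of Funahashi and Nakamura [21], consider

$$\begin{aligned}
\dot x_i&=\sigma(y_i)\,[\epsilon\,y_{k+i}],\\
\dot y&=\sigma(h_0)\,[B\tanh a],\\
\dot a&=\sigma(h_0)\,[-a+M_1x+M_2y+b\tau+M_2B\tanh a],\\
\dot h_0&=\sigma(h_0)\,[-h_0+\tau].
\end{aligned} \tag{A6}$$

Near $h_0=1$ this has the form (A1), with $w=(y,a,h_0)$. The last three equations are at rest when $h_0=1$, $y=e'(p)$ and $a=M_1x+M_2y+b$.

At fixed $x$, the variable $\delta=a-M_1x-M_2y-b$ obeys $\dot\delta=\sigma(h_0)[-\delta+b(\tau-1)]$. In the variables $(y,\delta,h_0)$, the matrix $D_wH$ at rest is thus block triangular. Its diagonal blocks are $D_y\Psi\approx-I$, $-I$ and $-1+2/\sinh2<0$. This is condition 1. If the approximation is close enough, conditions 2 and 3 and the shape $P$ carry over from $e$ to $e'$. Fix $\epsilon$ as in Lemma A.

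To obtain (1), let $t_\lambda(s)=\tanh(\lambda s)/\lambda$. Inside the square brackets of (A6), replace $x$ and $y$ by $t_\lambda(x)$ and $t_\lambda(y)$. Then add $-x_i+t_\lambda(x_i)$ to the first bracket and $-y+t_\lambda(y)$ to the second. In the variables $h=(\lambda x,\lambda y,a,h_0)$, the result is exactly of the form (1).

As $\lambda\to0$, the map $t_\lambda$ tends to the identity in $C^1$ on compact sets. For small $\lambda$ the modification is therefore a perturbation allowed by Lemma A. Fix such a $\lambda$. Any sufficiently small change of $(J,W)$ is a further allowed perturbation, since the gate arguments of $y,a,h_0$ stay near $1$. This proves parts (a)–(c) of Theorem 1.

### 4. An annulus with twelve neurons

Take $\tilde Q=\mathbb R^2$, $s=|x|^2-1$ and $\rho=32s^2$, so that $Q=\{|s|\le1/4\}$. Use the targets

$$\eta_i=-x_is,\qquad z_i=(x_is)^2-1/100 .$$

Condition 2 holds because $\eta_i\partial_i\rho=-128(x_is)^2$. At a point considered in condition 3, we have $x_j^2=\max_lx_l^2\ge3/8$. Hence

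$$\eta_i\partial_iz_j=-(x_is)^2\,(4x_j^2+2\delta_{ij}s)<0 .$$

The function $\max_iz_i$ is negative at $s=0$. It is positive at $|s|=1/4$, since $3/128>1/100$. Wherever $z_i\ge-1/200$, its radial derivative is non-zero and has the sign of $s$. So for every $C^1$-close $\hat z$, the set $\{\max_i\hat z_i\le0\}$ meets each ray in an interval with continuously varying endpoints. It is a closed annulus.

Call a linear combination of $x_1,x_2,\tau$ and the outputs of earlier neurons a *signal*. One neuron squares a signal $\ell$. Let it obey $\dot a=\sigma(h_0)[-a+\tau+\mu\ell]$. At rest,

$$\frac{\tanh a-\tau\tanh1-\mu\ell\tanh'(1)}{\mu^2\tanh''(1)/2}\ \longrightarrow\ \ell^2\qquad(\mu\to0),$$

in $C^1$ as a function of $x\in Q$.

Square $x_1$ and $x_2$ to obtain $s$. Square $s$, $x_1+s$ and $x_2+s$ to obtain $x_1s$ and $x_2s$. Square these two to obtain $z_1$ and $z_2$. This takes seven neurons. Two more relax to the signals $z_1,z_2$ and serve as gate arguments. With $x_1$, $x_2$ and $h_0$, the total is twelve.

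The matrix $D_wH$ at rest is triangular with negative diagonal, so Lemma A applies for small $\mu$. The substitution $x\to t_\lambda(x)$, made as above, puts the system in the form (1). ∎

## Appendix B: Necessity of freezing

### 1. Merging local coordinates

Write $\pi_F$ for projection on the coordinates in $F\subset\{1,\dots,N\}$.

**Lemma B.** *Let $X\subset\mathbb R^N$ and $k\ge1$. Let $C_1,\dots,C_N$ be closed in $X$, with no point in more than $k$ of them. Suppose that, for each $h\in X$, the projection $\pi_{\{i:\,h\in C_i\}}$ is one-to-one on a neighbourhood of $h$ in $X$. Then $X$ immerses in $\mathbb R^k$.*

*Proof.* The set $C_1$ misses the closed set of points lying in at least $k$ of the other $C_i$. Choose a continuous $\psi_1:X\to[0,1]$ that equals $1$ near $C_1$ and whose support also misses that set. After replacing $C_1$ by $\operatorname{supp}\psi_1$, still no point lies in more than $k$ sets.

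Repeat for $i=2,\dots,N$. We obtain functions $\psi_i$, equal to $1$ near the original $C_i$, with no point in more than $k$ supports. Define

$$\Phi(h)=\sum_{i=1}^N\psi_i(h)\,h_i\,v_i,\qquad v_i=(1,i,\dots,i^{k-1})\in\mathbb R^k .$$

Near a point $h^*$, only indices whose supports contain $h^*$ contribute. There are at most $k$ of them, so their vectors $v_i$ are linearly independent. Hence $\Phi(h)$ determines the corresponding numbers $\psi_i(h)h_i$. Near $h^*$ these include $h_i$ for every $i$ with $h^*\in C_i$, and those coordinates determine $h$. ∎

### 2. The exceptional parameters

Let $E\subset\Omega\times\mathbb R^q$ be the set of pairs $(h,\theta)$ for which $h$ is a fixed-point. For each $F$, define the tame sets

$$\begin{aligned}
V^F&=\{(h,\theta):u_i\in Z_i\setminus O_i\ \text{ for all }i\notin F\},\\
G^F&=\{(h,\theta)\in V^F:u_i\in O_i\ \text{ for all }i\in F\},\\
D^F&=\{(h,\theta)\in G^F:\pi_F\text{ is one-to-one on no neighbourhood of }h\text{ in }V^F_\theta\}.
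\end{aligned}$$

The set $Z_i\setminus O_i$ has empty interior. By (H1), the fibre of $V^F$ over any $h$ has dimension at most $q-(N-|F|)$. Hence $\dim V^F\le q+|F|$. By (T1), outside a tame parameter set of dimension less than $q$,

$$\dim V^F_\theta\le|F|. \tag{B1}$$

Discard the closures of these exceptional sets. Also discard the exceptional sets of (T2) for $E$ and for every $G^F$ and $D^F$. The union is closed and null. Fix $\theta$ outside it.

Call $\xi\in\mathbb R^F$ *good* if $V^F_\theta\cap\pi_F^{-1}(\xi)$ is finite. By (B1) and (T1), good values are dense.

### 3. Memory states away from freezing thresholds

Let $h^*\in\mathcal M$ and $F=F(h^*)$, and suppose every neuron in $F$ is strictly frozen. Choose an open ball $B$ around $h^*$, inside the neighbourhood in the definition of a memory state. Take it so small that, on $B$, neurons in $F$ are strictly frozen and the others are not frozen. Then

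$$E_\theta\cap B=V^F_\theta\cap B,$$

and $\pi_F$ is conserved by solutions while they remain in $B$.

*Step 1: $\pi_F$ is an open map on $E_\theta\cap B$.* Let $h$ be a fixed-point in $B$, and let $\xi$ be close to $\pi_Fh$. Replace the $F$-coordinates of $h$ by $\xi$ and start a solution there. By Lyapunov stability it stays close to $h$. It converges to a fixed-point, which is close to $h$ and projects to $\xi$.

*Step 2: a good slice contains at most one nearby fixed-point.* Choose a closed ball $B'$ around $h^*$ such that all solutions from $B'$ remain in a compact subset of $B$. Let $\xi$ be good, and put $Y=B'\cap\pi_F^{-1}(\xi)$. This set is compact and convex.

Let $e_1,\dots,e_n$ be the fixed-points in $B\cap\pi_F^{-1}(\xi)$. Every solution from $Y$ converges to one of them. Choose disjoint open balls $B_j$ around the $e_j$. By stability, there are smaller open balls $B_j'$ around the $e_j$ from which no solution leaves $B_j$.

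There is a time $T$ by which every solution from $Y$ has entered some $B'_j$. Otherwise the compactness in (T3) would give a solution that never enters any of them. The set reached from $Y$ at time $T$ is therefore contained in $\bigcup_jB_j$. It is connected by (T3), so it lies in a single $B_j$. It also contains every fixed-point in $Y$. Hence $Y$ contains at most one fixed-point.

*Step 3: $\pi_F$ is one-to-one on $E_\theta\cap\operatorname{int}B'$.* Suppose two distinct points have the same image. Choose disjoint neighbourhoods of them in this set. By Step 1, their images overlap in an open set, which contains a good value. This contradicts Step 2.

By Step 1 and (B1), the local dimension of $E_\theta$ at $h^*$ is $|F|$.

### 4. Arbitrary memory states: parts (a) and (b)

Let $h^*\in\mathcal M$ be arbitrary, and put $F=F(h^*)$. Neurons outside $F$ remain unfrozen near $h^*$. So near $h^*$ we have $E_\theta\subset V^F_\theta$, and the local dimension is at most $|F|$. Moreover, points of $G^F_\theta$ near $h^*$ are memory states of the kind just treated, with frozen set exactly $F$.

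By (H1), an arbitrarily small change of the parameters $\theta_i$, $i\in F$, makes every neuron in $F$ strictly frozen at $h^*$. Call the changed parameter $\theta'$. The definition of $V^F$ does not involve these parameters, so

$$V^F_{\theta'}=V^F_\theta,\qquad (h^*,\theta')\in G^F .$$

Thus $(h^*,\theta)\in\overline{G^F}$. By (4), $h^*$ is a limit of points of $G^F_\theta$. The local dimension is $|F|$ at those points, and so it is $|F|$ at $h^*$.

Suppose $\pi_F$ is one-to-one on no neighbourhood of $h^*$ in $V^F_\theta$. Then $(h^*,\theta')\in D^F$ for each such $\theta'$. By (4), $h^*$ is a limit of points of $D^F_\theta$. This contradicts Step 3 at those points, and proves (a).

For (b), apply Lemma B to $X=\mathcal M_k$ and $C_i=\{h\in X:u_i\in\overline{O_i}\}$.

### 5. Closed manifolds: part (c)

Suppose $A\subset E_\theta$ is an asymptotically stable closed manifold of dimension $d\ge1$. We may take it connected. Fixed-points sufficiently near $A$ must belong to $A$, so $A$ is open in $E_\theta$.

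By (B1), $V^\emptyset_\theta$ is finite. Some neuron $i$ is therefore strictly frozen somewhere on $A$. Let $A_i$ be the non-empty open subset of $A$ where this happens. We show that $A_i$ is closed.

Let $h^*\in\overline{A_i}$, with input $u_i^*\in\overline{O_i}$. By (T2), the set $E$ is a topological $(d+q)$-manifold without boundary near $(h^*,\theta)$.

Choose $p_i$ columns of $L_i(h^*)$ that form an invertible matrix. Near $h^*$, we may use $u_i$ as coordinates in place of the corresponding components of $\theta_i$. The conditions $u_j\in Z_j$ for $j\ne i$ do not involve these coordinates. A neighbourhood of $(h^*,\theta)$ in $E$ is thus a product $Z'\times Y'$. Here $Z'$ is the intersection of $Z_i$ with a small open ball around $u_i^*$, and $Y'$ is tame and non-empty.

By triangulation, $Y'$ has a relatively open subset homeomorphic to some $\mathbb R^m$. So $Z'\times\mathbb R^m$ is a $(d+q)$-manifold without boundary. Since $Z'$ has interior points in $\mathbb R^{p_i}$, we have $d+q=p_i+m$. Invariance of domain makes $Z'\times\mathbb R^m$ open in $\mathbb R^{p_i+m}$. Hence $u_i^*\in O_i$, as required.

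It follows that $A_i=A$, so $h_i$ is conserved in a neighbourhood of $A$. Start a solution very close to $A$ with $h_i>\max_Ah_i$. By stability it remains in that neighbourhood, so it cannot approach $A$. This is a contradiction. ∎

## Appendix C: Details of the classification

### 1. Thickening an immersed space

**Lemma C.** *A compact metric space $X$ that immerses in $\mathbb R^k$ embeds in the interior of a compact smooth $k$-manifold that is smoothly immersed in $\mathbb R^k$.*

*Proof.* Let $\Phi$ be the immersion. By compactness, there is $\delta>0$ with $\Phi(p)\ne\Phi(p')$ whenever $0<\operatorname{dist}(p,p')\le2\delta$. There is then $r>0$ with $|\Phi(p)-\Phi(p')|\ge2r$ whenever $\delta\le\operatorname{dist}(p,p')\le2\delta$.

For each $p$, take a copy $B_p$ of the open ball of radius $r$ about $\Phi(p)$. Glue $B_p$ to $B_{p'}$ along their whole overlap in $\mathbb R^k$ when $\operatorname{dist}(p,p')<\delta$. This relation is transitive: two overlapping balls whose labels are within $2\delta$ have labels at distance less than $\delta$.

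The quotient maps to $\mathbb R^k$ by a local homeomorphism. It is Hausdorff, because distinct points with the same image lie in balls that are not glued. It inherits a smooth structure.

Send $p$ to the centre of $B_p$. This map is continuous, since nearby points $p'$ go to $\Phi(p')\in B_p$. It is one-to-one by the choice of $\delta$. Finitely many balls cover its image. In their union, take a compact smooth codimension-zero neighbourhood of that image. ∎

### 2. Proof of Theorem 3

*(a)* A non-null parameter set contains a parameter to which Theorem 2 applies, so necessity follows from Theorem 2(b). For sufficiency, apply Theorem 1 to the manifold from Lemma C. The copy of $X$ consists of non-boundary points, which are memory states with exactly $k$ frozen neurons.

*(b)* The set $\mathcal M$ is open in the tame set $E_\theta$, so its components are open in $E_\theta$. By Theorem 2, a component homeomorphic to $P$ lies in $\mathcal M_k$ and immerses in $\mathbb R^k$.

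By invariance of domain, the immersion is a local homeomorphism on the interior of $P$. Pulling back the structure of $\mathbb R^k$ makes the interior smooth and parallelisable, hence orientable. If $\partial P$ were empty, the image would be both open and compact, which is impossible.

Conversely, a parallelisable $P$ with non-empty boundary immerses smoothly in $\mathbb R^k$ by (T5). Theorem 1 with rectified gates gives a compact connected copy of $P$ that is open in $\mathcal M$. This is a component. Finally, for $k\le3$, every compact connected orientable $k$-manifold with non-empty boundary is smoothable and parallelisable. ∎

### 3. The table

A closed $d$-manifold does not immerse in $\mathbb R^d$. Spheres and tori embed in $\mathbb R^{d+1}$. By (T5), closed surfaces immerse in $\mathbb R^3$, and closed three-manifolds immerse in $\mathbb R^4$. This gives all the closed-manifold rows except the last.

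For the last row, (T5) gives the upper bound. The lower bound is the classical Stiefel–Whitney obstruction [22], which we check also applies to continuous immersions $\Phi:X\to\mathbb R^k$. For small $t$, the map

$$v\mapsto\Phi(\exp tv)-\Phi(\exp(-tv))$$

is odd and nowhere zero on the unit tangent bundle. So $k$ copies of the tautological line bundle over the projectivised tangent bundle have a nowhere-zero section. The first Stiefel–Whitney class $a$ of that line bundle therefore satisfies $a^k=0$.

Integration of $a^{d-1+j}$ over the fibre gives the dual class $\bar w_j(X)$. Hence $\bar w_j(X)\ne0$ forces $k\ge d+j$. Take $X$ to be the product of the spaces $\mathbb{RP}^{2^l}$ over the powers $2^l$ in the binary expansion of $d$. Then $\bar w_{d-n_1(d)}(X)\neq0$, which gives $k\ge2d-n_1(d)$.

## Appendix D: The drift bound

Suppose that $\chi\|K\|<s_{k+1}$ at every point of $X$. We show that $X$ immerses in $\mathbb R^k$.

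Different neurons have different biases, so the rows of $\Gamma$ are orthogonal. Their lengths are $\gamma_i=|\nabla f_i(U_i(h)+b_i)|$. Define the closed sets

$$C_i=\{h\in X:\gamma_i(h)\le\chi(h)\}.$$

These play the part of the frozen sets. We verify the two hypotheses of Lemma B.

First, suppose $h$ lies in $k+1$ of the $C_i$. Every vector $\ell$ supported on those indices satisfies

$$|\mathcal D^T\ell|\le\|K\|\,|\Gamma^T\ell|\le\chi\|K\|\,|\ell| .$$

The min–max principle gives $s_{k+1}\le\chi\|K\|$, a contradiction. So no point lies in more than $k$ of the sets.

Second, suppose a non-zero tangent vector $v\in T_hX$ has $v_i=0$ whenever $h\in C_i$. Let $\gamma$ be the least $\gamma_i$ among indices with $v_i\ne0$. Then $\gamma>\chi$. By orthogonality of the rows, $v=\Gamma\beta$ for some $\beta$ with $|\beta|\le|v|/\gamma$. Since $R$ is the identity on $X$, we have $DR\,v=v$. Therefore

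$$|v|=|DR\,\Gamma\beta|\le\frac{\chi}{\gamma}\,|v|<|v|,$$

which is impossible. Projection on $\{i:h\in C_i\}$ is thus injective on $T_hX$, and so it is one-to-one near $h$ in $X$.

Lemma B now gives an immersion of $X$ in $\mathbb R^k$. This proves Theorem 4. ∎
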